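# The Optimal Trade-off Between Depth and Size for Hierarchical Linear SVMs That Match a Kernel Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical linear support vector machines (SVMs) speed up classification by replacing a kernel machine with a tree of hyperplanes. Such a tree has two costs: the depth $D$, which is paid on each test sample, and the number of leaves $S$, which is paid in memory. In this paper we determine how the two trade against each other. Consider any nonlinear dot-product kernel on the unit sphere, such as the Gaussian or Laplace kernel, and let $\log_2S\le D\le S$. In the worst case over dimensions, distributions and kernel machines of unit norm, the root mean squared error of the best tree is of order

$$\frac{1}{\ln S\,\sqrt{\ln(2D/\ln S)}} .$$

The constant in the upper bound is the same for all these kernels, and the constant in the lower bound depends only on the kernel. Hence trees can match every kernel SVM of margin $\gamma$, up to a small fixed excess error, precisely when $(\ln S)^2\ln(2D/\ln S)$ is at least of order $\gamma^{-2}$. In particular, the smallest such trees are exponentially deep in the worst case. The lower bound rests on a strengthening of the dispersion inequality of Rademacher and Vempala for polytopes. Our results concern what trees can represent, and we do not give an efficient training algorithm.

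## 1 Introduction

Kernel SVMs (KSVMs) are accurate, but each prediction compares the test sample with all the support vectors. Two groups of methods reduce this cost.

The first group shortens the kernel expansion, by reduced sets [Schölkopf *et al.*, 1999], the Nyström method [Williams and Seeger, 2001] or random features [Rahimi and Recht, 2007]. Their standard guarantee goes back to Maurey's sampling argument [Pisier, 1981]: $O(\varepsilon^{-2})$ terms give error $\varepsilon$ in any dimension. Recent work computes that many features faster [Mahabadi *et al.*, 2026].

The second group divides the input space and uses a linear SVM in each part [Bennett and Blue, 1998; Fu *et al.*, 2010; Ladicky and Torr, 2011]. Wang *et al.* [2015] arrange the linear SVMs in a tree, called HMLSVMs. They report two separate costs: on one dataset the tree stores 66 hyperplanes, while a test sample meets 8.3 on average. Less theory is available for this group. Bounds in terms of cell diameters [Li *et al.*, 2026] deteriorate with the dimension. Cattaneo *et al.* [2024] prove the dimension-free rate $D^{-1/2}$ at depth $D$ for ridge expansions of bounded variation, which is again Maurey's rate. Rademacher and Vempala [2008] prove a depth lower bound for estimating the length of a vector by hyperplane tests. To our knowledge, no earlier result says which pairs of depth and size are enough to replace a kernel machine.

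We answer this question up to constant factors in the error. Our contributions are as follows. Firstly, for every admissible depth and size we construct trees that attain the rate in the abstract. No smoothness or bandwidth of the kernel enters the bound. Secondly, we prove a matching lower bound, which applies to every partition into convex polyhedra, hierarchical or not. It shows that speed and compactness conflict. Trees of depth polynomial in $1/\gamma$ need $\ln S$ of order $\gamma^{-1}/\sqrt{\ln(1/\gamma)}$, whereas $\ln S$ of order $\gamma^{-2/3}$ is possible at exponential depth. Thirdly, our trees inherit the generalization bound of the KSVM, with no penalty for their number of leaves.

Section 2 describes the model and states the trade-off. Section 3 constructs the trees, and Section 4 proves the lower bound. Section 5 gives the generalization error bound, and Section 6 concludes.

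## 2 Description of the Trade-off

We use the following symbols.

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the Frobenius norm of a tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. Samples $x$ lie on the unit sphere of $\mathbb R^d$.
- $K(x,x')=\sum_{p\ge0}a_p\langle x,x'\rangle^p$, with $a_p\ge0$ and $\sum_pa_p=1$, is a *dot-product kernel*. It is *nonlinear* if $a_p>0$ for some $p\ge2$.
- $\|f\|_K$ is the norm of the reproducing kernel Hilbert space. Thus $\|f\|_K\le1$ means that $f(x)=\sum_p\sqrt{a_p}\langle T_p,x^{\otimes p}\rangle$ for symmetric tensors with $\sum_p\|T_p\|^2\le1$.
- A *hyperplane tree* $T$ is a binary tree with a test $\langle w,x\rangle\ge b$ at each internal node and an affine function at each leaf. It outputs the value $T(x)$ of the leaf reached, and predicts $+1$ if $T(x)\ge0$ and $-1$ otherwise. Its *size* is its number of leaves.
- Integers $(D,S)$ are *admissible* if $S\ge2$ and $\log_2S\le D\le S$. Other budgets reduce to these, since a tree has depth at most its size and size at most $2^{\rm depth}$. We put $\varepsilon(D,S)=1/\big(\ln S\sqrt{\ln(2D/\ln S)}\big)$.
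- $C$ and $c$ are positive absolute constants that may change from line to line.

By Schoenberg's theorem [1942], these kernels are all the normalized continuous rotation-invariant kernels that are positive definite on spheres of every dimension. They include Gaussian and Laplace kernels of any bandwidth, polynomial kernels and fully connected neural tangent kernels.

An HMLSVM classifier is a hyperplane tree. At a positive child it takes the minimum of a new linear function and the parent's value, which is nonnegative there. At a negative child it takes the maximum, and the parent's value is negative. In both cases the sign is that of the new linear function.

**Theorem 1.** *Let $K$ be a dot-product kernel, $\|f\|_K\le1$, and $(D,S)$ admissible. There is a random hyperplane tree $T$ of depth at most $D$ and size at most $S$ such that, for every unit vector $x$,*
$$\mathbb E\,(T(x)-f(x))^2\le C\,\varepsilon(D,S)^2 .$$

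**Theorem 2.** *For every nonlinear dot-product kernel $K$ there is $c_K>0$ with the following property. For all admissible $(D,S)$ there are a dimension $d=O(\ln S)$, a function with $\|f\|_K\le1$, and a distribution of labelled samples on which $yf(x)$ equals a constant $\gamma\ge c_K\,\varepsilon(D,S)$, such that the following holds. If a classifier is constant on each cell of a partition of $\mathbb R^d$ into at most $2S$ convex polyhedra, each given by at most $D+1$ linear inequalities, then it errs with probability at least $2/5$.*

The prediction of a tree of depth $D$ and size $S$ is such a classifier. The two theorems therefore give the trade-off.

**Corollary 3.** *Let $K$ be a nonlinear dot-product kernel and $(D,S)$ admissible. Let $T$ range over hyperplane trees of depth at most $D$ and size at most $S$.*

*(a) With $\mu$ ranging over distributions on the unit sphere,*
$$\tfrac12c_K\,\varepsilon(D,S)\le\sup_{d,\ \mu,\ \|f\|_K\le1}\ \inf_T\|T-f\|_{L^2(\mu)}\le C\,\varepsilon(D,S).$$

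*(b) If $\varepsilon(D,S)\le c\gamma\sqrt\delta$, then for every distribution, every $\|f\|_K\le1$ and every bias $b$, some $T$ has error at most $P\big(y(f(x)+b)<\gamma\big)+\delta$.*

*(c) If $\varepsilon(D,S)\ge\gamma/c_K$, then some distribution is separated with margin $\gamma$ by a function of norm at most one, and every $T$ has error at least $2/5$ on it.*

*Proof.* A wrong prediction at a sample of margin $\gamma$ forces an approximation error of at least $\gamma$. With this observation, the lower bounds follow from Theorem 2. The upper bounds follow from Theorem 1, Markov's inequality and Fubini's theorem, after adding $b$ at the leaves. □

Table 1 solves the trade-off for $S$. It also follows that if $\ln S\le A\gamma^{-2/3}$, then the depth must be $\exp(\Omega(\gamma^{-2/3}/A^2))$.

Table 1: The least size that matches all KSVMs of margin $\gamma\to0$, for a fixed nonlinear kernel and a fixed excess error $\delta<2/5$.

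| Permitted depth $D$ | Order of the least $\ln S$ |
|---|---|
| $o(1/\gamma)$ | no size suffices |
| $A/\gamma$, with $A$ a large constant | $\gamma^{-1}$ |
| $\gamma^{-a}$, $a>1$ | $\gamma^{-1}/\sqrt{\ln(1/\gamma)}$ |
| $\exp(\gamma^{-a})$, $0<a\le2/3$ | $\gamma^{-1+a/2}$ |
| unlimited | $\gamma^{-2/3}$ |

**Remark 1.** *Theorem 2 also bounds the mean number of tests per sample. If a tree of size at most $S$ has mean at most $D/10$, then cutting it at depth $D$ affects at most a tenth of the samples. Its error is therefore at least $3/10$.*

## 3 Construction of the Trees

By the Cauchy–Schwarz inequality, every $f$ with $\|f\|_K\le1$ has the form
$$f(x)=\sum_p\langle W_p,x^{\otimes p}\rangle,\qquad \sum_p\|W_p\|\le1,\tag{1}$$
with symmetric $W_p$. In particular $|f|\le1$ on the sphere. The kernel plays no further role.

**Proposition 4.** *There are absolute constants $m_0$ and $C_1$ such that, for $f$ as in (1) and integers $m\ge m_0$ and $1\le k\le m$, some random tree of size at most $e^{C_1m}$ and depth at most $C_1m2^k$ satisfies $\mathbb E(T(x)-f(x))^2\le C/(m^2k)$ at every unit vector $x$.*

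We describe the tree as a procedure that makes its random choices in advance and sees $x$ only through tests. It first locates $x$, then reduces $f$ to a quadratic, and finally evaluates the quadratic.

Several ingredients are standard. We use near-neighbor search by random projections [Kleinberg, 1997], one-bit measurements with random thresholds [Knudson *et al.*, 2016], and the decomposition of U-statistics [Hoeffding, 1948]. Treating the top eigenvalues of a quadratic form separately resembles the method of Meyer *et al.* [2021], and Gosset and Smolin [2019] use short randomized descriptions of a vector to estimate quadratic forms. Measuring a length by a maximum of Gaussian projections comes from Nazarov's random polytopes [Nazarov, 2003; De *et al.*, 2024].

### 3.1 Preparation Stage

**Reducing the number of degrees.** Let $Z=\sum_p\|W_p\|$, which we may assume positive. Draw $p$ with probability $\|W_p\|/Z$ and take the function $Z\langle W_p,x^{\otimes p}\rangle/\|W_p\|$. It has mean $f(x)$ and is bounded by 1. We average $m^3$ independent draws. At the price of $m^{-3}$ in mean squared error, we may thus assume, after renaming the tensors, that
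$$f(x)=\sum_{p\in\mathcal P}\omega_p\langle W_p,x^{\otimes p}\rangle,\quad \|W_p\|=1,\quad \omega_p\ge0,\quad \sum_p\omega_p\le1,\quad |\mathcal P|\le m^3 .$$

**Selection of the centers.** For a unit vector $x$, split each factor of $(\mathbb R^d)^{\otimes p}$ as $\mathbb Rx\oplus x^\perp$. Let $Q_x$ be the orthogonal projection onto the summands with at most three factors $x^\perp$. The next lemma says that $Q_xW$ is large only near a few points.

**Lemma 5.** *Let $W$ be a tensor of order $p$ and norm 1. There is a nonempty set $\mathcal O_W$ of at most $Cm^4$ unit vectors such that, for all unit $x$,*
$$\|Q_xW\|\le m^{-2}+23\exp\big(-p\,{\rm dist}(x,\mathcal O_W)^2/8\big).$$

*Proof.* Let $M_x=(I+xx^\top)/2$. The operator $M_x^{\otimes p}$ equals $2^{-i}$ on the summands with $i$ factors $x^\perp$. Hence $\|Q_xQ_z\|_{\rm op}\le64\|M_xM_z\|_{\rm op}^p$. Put $\delta(x,z)=\min(|x-z|,|x+z|)$. Expanding the product gives
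$$\|M_xM_z\|_{\rm op}\le\tfrac12(1+|\langle x,z\rangle|)=1-\delta(x,z)^2/4 .$$
Therefore $\|Q_xQ_z\|_{\rm op}\le64e^{-p\delta(x,z)^2/4}$.

Fix $t\in(0,1]$. Consider points $x_1,\dots,x_N$ with $\|Q_{x_i}W\|\ge t$ and $64e^{-p\delta(x_i,x_j)^2/4}\le t^2/2$ for $i\ne j$. The unit vectors $\psi_i=Q_{x_i}W/\|Q_{x_i}W\|$ satisfy $\langle W,\psi_i\rangle\ge t$ and $|\langle\psi_i,\psi_j\rangle|\le t^2/2$. So
$$N^2t^2\le\Big\|\sum_i\psi_i\Big\|^2\le N+N^2t^2/2,$$
and $N\le2/t^2$.

Choose a maximal such family for each $t=1,\frac12,\frac14,\dots$, stopping at the first $t\le m^{-2}$. Let $\mathcal O_W$ consist of all these points, their negatives, and one arbitrary unit vector. If $\|Q_xW\|>m^{-2}$, then $t\le\|Q_xW\|<2t$ for one of these $t$. By maximality, $t^2/2<64e^{-p\,{\rm dist}(x,\mathcal O_W)^2/4}$, which gives the claim. □

Let $\mathcal O=\bigcup_{p\in\mathcal P}\mathcal O_{W_p}$, so that $|\mathcal O|\le Cm^7$.

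**Local expansions.** For a polynomial $H$ on $\mathbb R^d$, write $H(u+v)=\sum_j\langle H_j(u),v^{\otimes j}\rangle$ with symmetric tensors $H_j(u)$, and put
$$[H]_t=\sum_jt^j\|H_j(0)\| .$$
Symmetrization does not increase the Frobenius norm, so $[\cdot]_t$ is submultiplicative. The binomial theorem gives $[H(u+\cdot)]_t\le[H]_{t+|u|}$.

Given a radius $\rho>0$ and a unit vector $z$, let $B_z=\rho(I-zz^\top)+\rho^2zz^\top$.

**Lemma 6.** *Let $W$ be symmetric of order $p$, let $\tau=p\rho^2$, and let $h(v)=\langle W,(z+B_zv)^{\otimes p}\rangle$. Then*
$$[h]_t\le e^{(t+t^2/2)\tau}\|W\|,\qquad \|h_j(0)\|\le5(1+\tau)^j\|W\| .$$
*For $j\le3$, the second bound holds with $\|Q_zW\|$ in place of $\|W\|$.*

*Proof.* Let $v_\perp$ be the component of $v$ in $z^\perp$. There are tensors $W^{(i)}$ on $z^\perp$ with $\sum_i\binom pi\|W^{(i)}\|^2=\|W\|^2$ and
$$h(v)=\sum_i\binom pi\big(1+\rho^2\langle z,v\rangle\big)^{p-i}\rho^i\langle W^{(i)},v_\perp^{\otimes i}\rangle .$$
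Submultiplicativity and the Cauchy–Schwarz inequality give $[h]_t\le(1+t\rho^2)^p(1+t^2\rho^2)^{p/2}\|W\|$, which implies the first bound. The second is the case $t=1/(1+\tau)$. Terms of degree at most 3 involve only $i\le3$, so they are unchanged when $W$ is replaced by $Q_zW$. □

**Trees for quadratics.** Depth is exchanged for size in the following lemma.

**Lemma 7.** *Let $A$ be a symmetric matrix and $1\le k\le m$. Some random tree of size at most $e^{Cm}$ and depth at most $Cm2^k$ estimates $u^\top Au$ with mean squared error at most $C\|A\|^2/(m^2k)$ at every $u$ with $|u|\le2$.*

*Proof.* We first estimate $|w|^2$ for a vector with $|w|\le1$. Draw $2^k$ standard Gaussian vectors $g_i$ and let $M=\max_i\langle g_i,w\rangle^2$. Then $M$ has the law of $|w|^2M_1$, where $M_1$ is the maximum of $2^k$ independent $\chi^2_1$ variables. The standard bounds on Gaussian maxima give $\mathbb EM_1\ge ck$ and $P(M_1>2k+t)\le2e^{-t/2}$.

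The hazard rate of $\chi_1^2$ is at least $1/2$. So $M_1$ is a 2-Lipschitz function of a maximum of standard exponential variables, and such a maximum has variance at most $\pi^2/6$. Hence ${\rm Var}\,M\le C$.

Let $\zeta$ be uniform on $[0,1]$, and let $\zeta'$ be independent with density $(1+t)^{-2}$ on $[0,\infty)$. Put
$$\hat M=\sum_{j=1}^{2k}\mathbf 1[M\ge j-\zeta]+(1+\zeta')^2\,\mathbf 1[M\ge2k+\zeta'] .$$
Then $\mathbb E[\hat M\mid M]=M$ and
$${\rm Var}(\hat M\mid M)\le\tfrac14+\int_0^{(M-2k)_+}(1+t)^2\,dt .$$
The right side has bounded expectation. Thus $\hat M/\mathbb EM_1$ is an unbiased estimate of $|w|^2$ with variance at most $C/k^2$.

To compute $\hat M$, go through the $2k+1$ thresholds $t$ in decreasing order. For each one, test $\pm\langle g_i,w\rangle\ge\sqrt t$ for all $i$, and stop at the first success. This is a list of $2^{k+1}(2k+1)$ tests, so it has at most $2^{4k}$ leaves. Averaging $\lceil m/k\rceil$ independent copies gives variance at most $C/(mk)$, size at most $2^{8m}$ and depth at most $12m2^k$.

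Now assume $A\ne0$, and use an eigenbasis with $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Round each of the first $\min(m,d)$ coordinates of $u$ toward zero to a multiple of $m^{-1/2}$, by one sign test followed by a search outward from zero. If $|u|\le2$, this takes at most $\sum_{i\le m}(2+\sqrt m|u_i|)\le4m$ tests. If more would be needed, output 0.

Let $\hat u$ be the rounded vector, with its remaining coordinates zero, and let $w=u-\hat u$. At the current node $\hat u$ is known, so $u^\top Au-w^\top Aw$ is an affine function of $u$ and can be added at the leaves. Moreover,
$$\sum_i|\lambda_i|w_i^2\le\frac1m\sum_{i\le m}|\lambda_i|+4\max_{i>m}|\lambda_i|\le\frac{5\|A\|}{\sqrt m}=:\eta .$$
Separating the positive and negative eigenvalues gives $w^\top Aw=\eta(|w_+|^2-|w_-|^2)$, where the vectors $w_\pm$ are affine in $u$ and $|w_\pm|\le1$. Estimating both squared lengths as above gives mean squared error at most $C\eta^2/(mk)$. □

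### 3.2 Classification Stage

Let $L$ be a power of 4 between $256\ln m$ and $1024\ln m$. Let $\mathcal R$ consist of the number 4 and all numbers $2^i/\sqrt p\le4$ with $p\in\mathcal P$, $p\ge1$ and $1\le4^i\le L$. Algorithm 1 summarizes the tree.

**Algorithm 1: Evaluation of $f$ by hyperplane tests**

Input: a unit vector $x$.

1. Find a center $o\in\mathcal O$ and a radius $\rho\in\mathcal R$.
2. Put $u=B_o^{-1}(x-o)$, and take the polynomial $H$ attached to $(o,\rho)$.
3. Make $m$ one-bit measurements of $u$ and form the quadratic $q$ of Eq. (5).
4. Estimate $q(u)$ by Lemma 7, and clip the result to $[-1,1]$.

Output: the clipped estimate.

Since $u$ is affine in $x$, a test on $u$ is a test on $x$. We now specify the steps and bound their errors for a fixed $x$.

**Step 1: Location.** Draw $\ell=\lceil C\ln m\rceil$ standard Gaussian vectors $g_i$. By binary search, locate each $\langle g_i,x\rangle$ among the numbers $\langle g_i,o\rangle\pm\rho$, for $o\in\mathcal O$ and $\rho\in\mathcal R$. This takes $O(\ln^2m)$ tests. Say that $(o,\rho)$ *passes* if $\langle g_i,x-o\rangle\in[-\rho,\rho)$ for at least $0.8\ell$ indices. Select a passing pair with the least $\rho$, or any pair if none passes.

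A single index succeeds with probability at least $0.95$ if $|x-o|\le\rho/2$, and at most $0.69$ if $|x-o|>\rho$. By Hoeffding's inequality and a union bound, with probability at least $1-m^{-3}$ all pairs of the first kind pass and no pair of the second kind does. We condition on an outcome of Step 1 in this event until Step 4.

Then $|x-o|\le\rho\le4$. Also $r={\rm dist}(x,\mathcal O)$ exceeds $\rho'/2$ for every $\rho'\in\mathcal R$ smaller than $\rho$. Put $\tau_p=p\rho^2$.

- If $1<\tau_p\le L$, then $\mathcal R$ meets $[\rho/2,\rho)$, so $pr^2\ge\tau_p/16$.
- If $\tau_p>L$, then $\rho'=\sqrt{L/p}$ gives $pr^2\ge L/4$.

Lemma 5 now yields
$$\|Q_xW_p\|\le C\big(m^{-2}+e^{-\tau_p/128}\big)\qquad(p\in\mathcal P).\tag{2}$$
For $\tau_p\le1$ this bound is trivial.

**Step 2: A polynomial of low degree.** Let
$$G(v)=\sum_{p:\ \tau_p\le L}\omega_p\langle W_p,(o+B_ov)^{\otimes p}\rangle ,$$
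and let $H$ be its Taylor polynomial at 0 of degree $J=36L$. Both depend only on $(o,\rho)$. We claim that $|u|\le2$ and
$$|H(u)-f(x)|\le Cm^{-2},\qquad \|H_j(u)\|\le C\ \ (j\le3),\qquad \|H_j(u)\|\le6(10L)^j\ \ (j\ge0).\tag{3}$$

The component of $x-o$ along $o$ has length $|x-o|^2/2\le\rho^2/2$, and the remaining component has length at most $\rho$. So $|u|\le2$. Since $|\langle W_p,x^{\otimes p}\rangle|\le\|Q_xW_p\|$, Eq. (2) gives $|G(u)-f(x)|\le Cm^{-2}$.

Next, $|B_ov|\le4\rho|v|$ and $|\langle x,B_ov\rangle|\le2\rho^2|v|$, so $\|B_x^{-1}B_o\|_{\rm op}\le5$. We have $o+B_o(u+v)=x+B_x(B_x^{-1}B_ov)$. Lemma 6 at $z=x$ therefore gives $\|G_j(u)\|\le5(10L)^j$ for all $j$. For $j\le3$, together with (2), it gives
$$\|G_j(u)\|\le C\max_{0\le\tau\le L}(1+\tau)^3\big(m^{-2}+e^{-\tau/128}\big)\le C .$$

Finally, Lemma 6 at $z=o$ gives
$$\sum_j\|(G-H)_j(u)\|\le[G-H]_3\le2^{-J}[G]_6\le2^{-36L}e^{24L}\le m^{-2}.$$
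This proves (3).

**Step 3: Reduction to a quadratic.** For $i=1,\dots,m$, draw a new standard Gaussian vector $g_i$ and a standard Cauchy variable $\theta_i$. One test determines
$$y_i=\pi(1+\theta_i^2)\big(\mathbf 1[\langle g_i,u\rangle\ge\theta_i]-\mathbf 1[0\ge\theta_i]\big)\,g_i .$$
Integrating over $\theta_i$ first, and writing $a=|\langle g_i,u\rangle|$, we find
$$\mathbb Ey_i=u,\qquad \mathbb E\langle y_i,v\rangle^2=\pi\,\mathbb E\big[\langle g_i,v\rangle^2(a+a^3/3)\big]\le\beta|v|^2$$
for an absolute constant $\beta$. So the vectors $e_i=y_i-u$ are independent and centered, with covariance at most $\beta I$.

Let $Y_j$ be the average of $y_{i_1}\otimes\cdots\otimes y_{i_j}$ over all tuples of distinct indices, and define $U_j$ in the same way from the $e_i$. For a polynomial $P$ of degree at most $m$, put $\Lambda(P)=\sum_j\langle P_j(0),Y_j\rangle$. This number is known to the tree. Substituting $y_i=u+e_i$ shows that
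$$\Lambda(P)=\sum_j\langle P_j(u),U_j\rangle .$$
Terms belonging to different sets of indices are uncorrelated. Hence the summands above are uncorrelated, and for symmetric $W$ and $j\ge1$,
$$\mathbb E\langle W,U_j\rangle^2\le\beta^j\|W\|^2\Big/\binom mj\le(\beta j/m)^j\|W\|^2.\tag{4}$$

We take $m_0$ so large that $J\le m$, and define
$$q(z)=\Lambda\Big(w\mapsto H(w)+\langle H_1(w),z-w\rangle+\langle H_2(w),(z-w)^{\otimes2}\rangle\Big).\tag{5}$$
This is a known polynomial of degree at most 2 in $z$. At $z=u$ and $w=u+e$, the expression inside $\Lambda$ equals
$$\sum_j\Big(1-j+\binom j2\Big)\langle H_j(u),e^{\otimes j}\rangle .$$
The coefficient vanishes for $j=1$ and $j=2$. By (3) and (4), for $m\ge m_0$,
$$\mathbb E(q(u)-H(u))^2\le\frac C{m^3}+C\sum_{j=4}^Jj^4\Big(\frac{CL^3}{m}\Big)^j\le\frac C{m^3}.\tag{6}$$

The matrix of the quadratic part of $q$ is $A=\sum_{j\ge2}\binom j2H_j(u)[U_{j-2},\cdot,\cdot]$, where the bracket denotes contraction. Applying (4) to each entry gives
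$$\mathbb E\|A\|^2\le C+CL^4\sum_{j=4}^Jj^4\Big(\frac{CL^3}{m}\Big)^{j-2}\le C.\tag{7}$$

**Step 4: Output.** Apply Lemma 7 to $A$ with fresh randomness, and add the affine part of $q$ at the leaves. By (3), (6) and (7), the mean squared error is at most $C/m^3+C/(m^2k)$. Clipping takes two more tests and does not increase the error. It also limits the contribution of a failure in Step 1 to $4m^{-3}$. Since $k\le m$, the total is at most $C/(m^2k)$.

### 3.3 Computational Complexity

Steps 1 to 3 and the clipping use $O(m)$ tests, so they multiply the size by at most $e^{Cm}$. Lemma 7 contributes size $e^{Cm}$ and depth $Cm2^k$. This proves Proposition 4.

*Proof of Theorem 1.* Take
$$m=\lfloor\ln S/(2C_1)\rfloor,\qquad k=\min\{m,\lfloor\log_2(2D/\ln S)\rfloor\}.$$
If $m<m_0$, then $\varepsilon(D,S)\ge c$ and the zero function suffices. Otherwise $k\ge1$, and the tree of Proposition 4 has size at most $S$ and depth at most $D$. Since $D\le S$, we have $k\ge c\ln(2D/\ln S)$. Hence $1/(m^2k)\le C\varepsilon(D,S)^2$. □

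**Remark 2.** *Corollary 3(b) extends to finite kernel expansions on all of $\mathbb R^d$ for kernels $\int e^{-t|x-x'|^2}d\nu(t)$, with $\nu$ a probability measure, provided the tree may use $|x|^2$ as one more feature.* To see this, map $x$ to the sphere by $\Phi(x)=(2Rx,|x|^2-R^2)/(R^2+|x|^2)$. Then $R^2|\Phi(x)-\Phi(x')|^2/4\to|x-x'|^2$ as $R\to\infty$. So the expansion and its norm are pointwise limits of those for dot-product kernels, while the constants in Theorem 1 do not depend on the kernel. Each test on $\Phi(x)$ is a linear test on $(x,|x|^2)$.

## 4 Lower Bound for Polyhedral Partitions

The idea is that a large polyhedron with few facets cannot determine the length of its points accurately. We use two known facts.

- Marginals of log-concave functions are log-concave [Prékopa, 1973].
- A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere [Lovász and Vempala, 2007, Lemma 5.5(a)].

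### 4.1 Dispersion in Polytopes

Rademacher and Vempala [2008] consider a uniform point $X$ in a polytope of volume one in $\mathbb R^n$. If it has at most $n^a$ facets and lies in the ball of radius $n^b$, they prove ${\rm Var}|X|^2\ge e^{-C(a+3b)}n/\log n$. We need the whole range from linearly to exponentially many facets. The next theorem covers this range and has no condition on the radius. Its proof follows their recursive decomposition into cones, and adds a telescoping bound on the heights of the cones.

**Theorem 8.** *Let $X$ be uniform in a full-dimensional convex polytope $P\subset\mathbb R^n$, $n\ge6$, with at most $N$ facets. Then*
$${\rm Var}|X|^2\ge\frac{c\,n\,{\rm vol}(P)^{4/n}}{\ln(2N/n)} .$$

*Proof.* Scale $P$ to volume 1. Put $v={\rm Var}|X|^2$ and $k=\ln(2N/n)\ge\ln2$. We may assume $v\le n$. Let $J=\lceil n/(3+k)\rceil$, so that $J\le n/2$.

We construct random faces $F_i$ of dimension $n-i$ and points $o_i$, starting from $F_0=P$ and $o_0=0$. Write $|F|$ for the volume of a face in its own dimension, and let $X_i$ be uniform in $F_i$.

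Given $(F_i,o_i)$, put $j=n-i$ and let $z$ be the point of $F_i$ nearest to $o_i$. The face $F_i$ is a union of cones with apex $z$ over its facets. Choose the facet $F_{i+1}$ with probability equal to the relative volume of its cone,
$$\pi_i=\frac{h_i|F_{i+1}|}{j|F_i|},\tag{8}$$
where $h_i$ is the height of that cone. We may take $X_i=z+R(X_{i+1}-z)$, with $R$ independent and of density $jr^{j-1}$ on $[0,1]$. Then
$$|X_i-o_i|^2-|z-o_i|^2=R^2\alpha+R\beta,$$
where $\alpha=|X_{i+1}-z|^2\ge h_i^2$ and $\beta=2\langle X_{i+1}-z,z-o_i\rangle\ge0$.

Put $\theta_j=\mathbb ER^2=j/(j+2)$, $\kappa=\mathbb ER/\mathbb ER^2$ and $o_{i+1}=z-\kappa(z-o_i)$. Averaging over $R$ gives
$$\mathbb E_R(R^2\alpha+R\beta)=\theta_j(\alpha+\kappa\beta),\qquad \alpha+\kappa\beta=|X_{i+1}-o_{i+1}|^2-\kappa^2|z-o_i|^2.\tag{9}$$
Define
$$V_i=\mathbb E\,{\rm Var}\big(|X_i-o_i|^2\,\big|\,F_i,o_i\big),\qquad G_i=\mathbb E\big(|X_i-o_i|^2-{\rm dist}(o_i,F_i)^2\big).$$
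Also let $\Theta_i=\prod_{l<i}\theta_{n-l}$. This product telescopes, and it lies in $[1/4,1]$ for $i\le J$.

*The variance accumulates.* The variables $R$ and $R^2$ are positively correlated, and each has variance at least $c/n^2$. So ${\rm Var}_R(R^2\alpha+R\beta)\ge c(\alpha+\beta)^2/n^2$. Moreover $\mathbb E(\alpha+\beta)\ge G_i$. By (9) and the law of total variance, $V_i\ge\theta_j^2V_{i+1}+cG_i^2/n^2$. Iterating,
$$v\ge\frac c{n^2}\sum_{i<J}G_i^2.\tag{10}$$

*The heights are small.* On $F_{i+1}$ we have $\alpha+\kappa\beta\ge h_i^2$. So (9) gives $G_{i+1}\le G_i/\theta_j-\mathbb Eh_i^2$, that is,
$$\Theta_{i+1}\,\mathbb Eh_i^2\le\Theta_iG_i-\Theta_{i+1}G_{i+1}.$$
Summation by parts, the Cauchy–Schwarz inequality and (10) yield
$$\sum_{i<J}(i+1)\,\mathbb Eh_i^2\le4\sum_{i<J}G_i\le Cn\sqrt{Jv}\le Cn^2 .$$
Now $\ln h_l^2\le(l+1)h_l^2/n+\ln\frac n{l+1}$. Both terms on the right are nonnegative, and $\sum_{l<n}\ln\frac n{l+1}\le n$. Hence $\sum_{l<i}\mathbb E\ln h_l\le Cn$ for every $i\le J$.

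*The faces stay large.* Each face has at most $N$ facets, so $\mathbb E\ln\pi_l\ge-\ln N$. By (8), for $i<J$,
$$\mathbb E\ln|F_i|\ge-ik-Cn\ge-Cn .$$
A uniform point of a $j$-dimensional body $F$ has mean squared distance at least $cj|F|^{2/j}$ from any fixed point, the ball being extremal. Since $\beta\ge0$, we have $G_i\ge\mathbb E|X_i-z|^2$. Jensen's inequality then gives $G_i\ge cn$ for all $i<J$.

Finally, (10) gives $v\ge cJ\ge cn/k$. □

**Corollary 9.** *Let $P\subset\mathbb R^n$, $n\ge6$, be a convex polyhedron of positive volume given by at most $N$ inequalities. Let $\lambda>0$, and let $X$ have density $e^{-\lambda|x|^2}/Z$ on $P$. Then*
$${\rm Var}|X|^2\ge\frac{c\,n\,Z^{4/n}}{\ln(4+2N/n)} .$$

*Proof.* Let $(X,Y)$ be uniform on the set $\{(x,y):x\in P,\ 0<y_i\le e^{-\lambda x_i^2}\text{ for all }i\}$, which has volume $Z$. Given $Y=y$, the point $X$ is uniform in the intersection of $P$ with a box. This polytope has at most $N+2n$ facets and volume $Z\varphi(y)$, where $\varphi$ is the density of $Y$. Since $Y$ lies in the unit cube, $\varphi(Y)\ge1/2$ with probability at least $1/2$. Apply Theorem 8 conditionally on $Y$. □

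### 4.2 Partitions Cannot Distinguish Nearby Spheres

Write ${\rm TV}$ for the total variation distance.

**Lemma 10.** *There is an absolute constant $c_1\in(0,1/200]$ with the following property. Partition $\mathbb R^n$ into at most $S$ convex polyhedra, each given by at most $N$ inequalities, and put $k=\ln(4+2N/n)$. Let $\sigma_t$ be the law of the cell containing a uniform point of the sphere $|x|^2=t$. If*
$$\ln S\le c_1n\qquad\text{and}\qquad 1/n\le\eta\le c_1/\sqrt{nk},$$
*then ${\rm TV}(\sigma_{t(1-\eta)},\sigma_{t(1+\eta)})\le1/10$ for every $t>0$.*

*Proof.* By scaling we may take $t=1$. The hypotheses force $n\ge6$. Let $V(t)$ be the volume of the ball $|x|^2\le t$, let $V_P(t)$ be the volume of its intersection with the cell $P$, and let $\pi_t(P)=V_P(t)/V(t)$.

*From spheres to balls.* Suppose $\sigma_1(P)>0$, and let $b$ be the barycenter of the part of the unit sphere in $P$. The cone with apex $b$ over this part lies in the ball and in the closure of $P$. Its height over the point $x$ is $1-\langle b,x\rangle$, so
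$$\pi_1(P)\ge\sigma_1(P)(1-|b|^2).$$
A uniform unit vector satisfies $\mathbb Ee^{\langle w,x\rangle}\le e^{|w|^2/(2n)}$. Taking $w=nb$ and using Jensen's inequality on $P$ gives $|b|^2\le\frac2n\ln(1/\sigma_1(P))$. Summing over the cells, and rescaling for other radii, we obtain
$${\rm TV}(\sigma_t,\pi_t)\le\frac{2\ln S}n\le\frac1{100}\qquad(t>0).\tag{11}$$

*Good cells.* The set $\{(x,t):x\in P,\ |x|^2\le t\}$ is convex, so $\phi_P=\ln V_P$ is concave. It is nondecreasing, and it is differentiable where it is finite. Fix $\xi=10^{-3}$. Call $P$ *good* if $\pi_1(P)\ge\xi/S$ and $\phi_P'(1)\le n/\xi$. Since $\sum_P\pi_1(P)\phi_P'(1)\le n/2$, the good cells have total $\pi_1$-mass at least $1-2\xi$. We claim that each good cell satisfies
$$2\phi_P(1)-\phi_P(1+\eta)-\phi_P(1-\eta)\le\xi.\tag{12}$$

Suppose not, and put
$$\lambda=\frac{\phi_P(1+\eta)-\phi_P(1)+\xi/2}{\eta},\qquad \psi(t)=\phi_P(t)-\lambda t .$$
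Then $0<\lambda\le2n/\xi$, because $\eta\ge1/n$. Also $\psi(1\pm\eta)\le\psi(1)-\xi/2$. By concavity, $\psi$ attains its maximum at some $t_0\in(1-\eta,1+\eta)$, and
$$\psi(t)\le\psi(t_0)-\frac{\xi|t-t_0|}{4\eta}\qquad\text{whenever }|t-t_0|\ge2\eta .$$
Hence $\int e^\psi\le12\eta\,e^{\psi(t_0)}/\xi$. The log-concave density proportional to $e^\psi$ therefore has maximum at least $\xi/(12\eta)$, and standard deviation at most $12\eta/\xi$.

This density is that of $|X|^2+E/\lambda$, where $X$ is as in Corollary 9 and $E$ is an independent standard exponential variable. Therefore
$${\rm Var}|X|^2\le\frac{144\eta^2}{\xi^2}\le\frac{144c_1^2}{\xi^2nk}.$$
On the other hand,
$$Z\ge e^{-\lambda}V_P(1)\ge e^{-2n/\xi}\,\frac\xi S\Big(\frac2{\sqrt n}\Big)^n .$$
So Corollary 9 gives ${\rm Var}|X|^2\ge c_2/(nk)$, with an absolute constant $c_2$ that does not depend on $c_1$. For small enough $c_1$ this is a contradiction, which proves (12).

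*Conclusion.* We have $V(1-\eta)V(1+\eta)\le V(1)^2$. By (12),
$$\sum_P\sqrt{\pi_{1-\eta}(P)\,\pi_{1+\eta}(P)}\ge(1-2\xi)e^{-\xi/2}\ge1-3\xi .$$
Thus ${\rm TV}(\pi_{1-\eta},\pi_{1+\eta})\le\sqrt{1-(1-3\xi)^2}\le\sqrt{6\xi}<0.08$. Together with (11), this completes the proof. □

### 4.3 The Hard Distribution

*Proof of Theorem 2.* Put
$$n=\lceil2c_1^{-2}\ln(2S)\rceil,\qquad k=\ln\big(4+2(D+1)/n\big),\qquad \eta=c_1/\sqrt{nk}.$$
Since $D\le S$, we have $k\le2\ln(2S)\le c_1^2n$, and so $\eta\ge1/n$. Thus Lemma 10 applies to $2S$ cells with $D+1$ inequalities each. We also have $k\le3\ln(2D/\ln S)$.

Let $d=2n+1$ and write $x=(x_0,u,v)$ with $u,v\in\mathbb R^n$. Draw $y$ uniformly from $\{\pm1\}$ and set $x_0=1/\sqrt3$. Given $y$, draw $u$ and $v$ independently and uniformly from the spheres
$$|u|^2=(1+y\eta)/3,\qquad |v|^2=(1-y\eta)/3 .$$
Then $|x|=1$. Fix $p\ge2$ with $a_p>0$, and let
$$f(x)=\sqrt{a_p}\;x_0^{p-2}\,\frac{|u|^2-|v|^2}{\sqrt{2n}} .$$
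The tensor of $f/\sqrt{a_p}$ has norm at most 1, so $\|f\|_K\le1$. Moreover,
$$yf(x)=\frac{2\sqrt{a_p}\,3^{-p/2}\eta}{\sqrt{2n}}\ge c_K\,\varepsilon(D,S),\qquad c_K=c\sqrt{a_p}\,3^{-p/2}.$$

Pass from the class $y=1$ to the class $y=-1$ in two moves. First change the radius of $u$, and then that of $v$. For fixed $v$, the partition induces a partition of the $u$-space to which Lemma 10 applies, and likewise for fixed $u$. So each move changes the law of the cell by at most $1/10$ in total variation. A classifier that depends only on the cell therefore errs with probability at least $(1-2/10)/2=2/5$. □

## 5 Generalization Error Bound

The bound of Wang *et al.* [2015] treats the partition as fixed in advance and grows with the number of cells. The trees of Section 3 may depend on the data and have very many cells. They can instead be controlled through the kernel machine that they approximate.

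We use the Rademacher theorem [Mohri *et al.*, 2018, Theorem 3.3]. For a class of $[0,1]$-valued functions and $l$ independent samples, it states that with probability at least $1-\delta$ every mean is at most the empirical mean plus $2\hat R_l+3\sqrt{\ln(2/\delta)/(2l)}$. Here $\hat R_l$ is the empirical Rademacher complexity of the class.

**Theorem 11.** *Fix a dot-product kernel $K$, a margin $\gamma>0$ and admissible $(D,S)$. With probability at least $1-\delta$ over $l$ independent samples, for every $f$ with $\|f\|_K\le1$, the random tree $T$ of Theorem 1 has expected classification error at most*
$$\frac1l\sum_{i=1}^l\mathbf 1[y_if(x_i)<2\gamma]+\frac2{\gamma\sqrt l}+3\sqrt{\frac{\ln(2/\delta)}{2l}}+\frac{C\,\varepsilon(D,S)^2}{\gamma^2}.$$

*Proof.* Apply the Rademacher theorem to the loss $\min(1,\max(0,2-yf(x)/\gamma))$. This loss is $1/\gamma$-Lipschitz, and the unit ball of $K$ has complexity at most $1/\sqrt l$. So the first three terms bound $P(yf(x)<\gamma)$. At any other sample, an error of the tree requires $|T(x)-f(x)|\ge\gamma$. Theorem 1 and Markov's inequality give the last term. □

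Thus every point of the trade-off is available with the sample size given by the usual margin bound for the KSVM. Enlarging the tree only decreases the bound.

## 6 Conclusions

We determined the worst-case accuracy with which a tree of linear SVMs of given depth and size can replace a kernel machine. The result holds up to constants for every nonlinear dot-product kernel on the sphere. A hierarchy can make the number of hyperplanes per test sample proportional to the inverse margin, but in high dimension it pays with exponentially many leaves. Reducing that number as far as possible makes the tree exponentially deep.

The small trees observed by Wang *et al.* [2015] must therefore owe their success to structure in the data beyond the margin. Our lower bound does not limit the memory of models that share subtrees, and our construction is not claimed to be efficient. Both are natural directions for further work.
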